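# Why Restricted Boltzmann Machines Can Divide: An Algebraic Characterization of Efficient Representability with Unrestricted Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polynomial factors, which distributions a restricted Boltzmann machine (RBM) can represent efficiently when its weights are unrestricted. Writing an RBM as a product of two-atom measures in a commutative semi-ring, we show that any factor can be completed to a short product whose monomial potentials are all close to one. This has two effects: (1) the reciprocal of an RBM with $n$ visible and $m$ hidden units is approximated to relative error $\epsilon$ with $m\,\mathrm{poly}(n)\log^2(m/\epsilon)$ hidden units, and (2) every real linear combination of $s$ threshold gates is a limit of RBM log-densities with $O(sn^3\log n)$ hidden units. Efficient RBMs therefore coincide with the Gibbs distributions of short threshold sums. Comparable simulations were previously known for polynomially bounded weights. We further characterize the supports of efficient RBMs, and prove a weight-free exponential lower bound for approximating a Zipf law arbitrarily well.

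## 1 Introduction

The restricted Boltzmann machine is a basic energy-based model and a building block of deep generative architectures [Montúfar, 2018]. With exponentially many hidden units it approximates every distribution on binary strings [Younes, 1996; Le Roux and Bengio, 2008]. The question of what it can do with *polynomially* many was raised by Martens et al. [2013], and has recently been taken up for deeper machines by Reinhart and De les Coves [2026]. Martens et al. simulated RBMs by threshold networks and represented all symmetric distributions. They also proved an exponential lower bound under a restriction on the weights, and asked for one without it.

However, the converse simulation has been missing. The log-density of an RBM is a one-hidden-layer network in which **every output weight equals $+1$**, so no unit can be subtracted. Gu et al. [2019] overcame this constraint for threshold circuits with polynomially bounded parameters. To our knowledge, it has remained open whether it costs more than a polynomial factor in general.

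In this work, we show that it does not. We describe RBMs in a framework that Wang and Wang [2025], extending Tian [2024], developed for reasoning tasks. Measures on parameter space form a semi-ring, their monomial potentials are homomorphisms, and so a measure whose potentials all equal one can be multiplied into any solution without changing it. By building cancellations around a prescribed hidden unit, which can be read as such *neutral* measures, we show that:

- **RBMs can subtract and divide.** On the Boolean cube, every one-hidden-layer ReLU network equals an affine function plus a network with all output weights $+1$ that is larger by a factor $O(n^3\log n)$. RBM distributions are closed under reciprocals, with overhead polynomial in $n$ and in the number of bits of accuracy. Neither bound depends on the weights.
- **Efficient RBMs are threshold sums.** A distribution has small approximating RBMs if and only if it is approximated by Gibbs distributions of short sums of threshold gates. The supports of small RBMs are the zero sets of such sums. The sets they separate with a margin are those computed by small depth-two threshold circuits.

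We also obtain an exponential lower bound for a specific distribution with no condition on the weights, and we derive simulations of several other architectures.

We note two limits. Our lower bound concerns vanishing error. At a fixed margin, we prove that the lower-bound problem of Martens et al. is equivalent to the one for depth-two threshold circuits, and we do not solve the latter. Also, our constructions use very large weights and say nothing about training.

## 2 A Measure-Space Framework for Restricted Boltzmann Machines

In this section, we isolate the difficulty on a single hidden unit and then restate it algebraically.

**Scope of Representation.** Throughout, $n\ge2$ and $X=\{0,1\}^n$. Functions are identified when they agree on $X$, and $\|\cdot\|$ is the maximum norm on $X$. All weights are arbitrary real numbers, and size means the number of units.

### 2.1 Motivating Example: Undoing One Hidden Unit

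**Model Definition.** Let $\mathrm{sp}(z)=\log(1+e^z)$ and $[z]_+=\max(z,0)$. The unnormalized log-densities of RBMs with $m$ hidden units form the set
$$\mathcal R_m=\Big\{\ell_0+\sum_{j=1}^m\mathrm{sp}(\ell_j):\ \ell_0,\dots,\ell_m\text{ affine}\Big\}.$$
For $f:X\to\mathbb R$, let $p_f=e^f/\sum_xe^{f(x)}$ be its Gibbs distribution. Then $\mathrm{RBM}_{n,m}=\{p_F:F\in\mathcal R_m\}$. A bar over either set denotes its closure.

**Task Definition.** We wish to represent $-\mathrm{sp}(\ell)$, or its piecewise linear counterpart $-[\ell]_+$. On $\mathbb R^n$ convexity forbids this unless $\ell$ is constant, so a solution must exploit the cube.

**The Small-Weight Solution.** If an affine function $h$ takes values in $\{0,\dots,W\}$, then
$$\sum_{t=0}^{W-1}[h-t]_+=\tfrac12h(h+1). \tag{1}$$
A quadratic polynomial of either sign costs at most $n$ units [Montúfar and Rauh, 2017]. Hence any one term of Eq. 1 can be negated with about $W+n$ units. Cancellations of this kind underlie the results of Martens et al. and Gu et al.

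The cost is exponential already when $h$ compares two $n/2$-bit integers, and some halfspaces require $W=2^{\Omega(n\log n)}$ [Håstad, 1994]. Approximation by small-weight gates [Goldmann et al., 1992] does not repair this, because its inverse-polynomial error is multiplied by coefficients of unbounded size.

### 2.2 From Hidden Units to Products of Measures

**Definition 2.1** (Measure algebra, specialized from Wang and Wang [2025]). Consider finitely supported non-negative measures on $(0,\infty)^n$. The sum $\mu+\nu$ adds masses. The product $\mu*\nu$ is the image of $\mu\otimes\nu$ under coordinate-wise multiplication, with identity $\mathbf 1=\delta_{(1,\dots,1)}$. The *monomial potential* (MP) indexed by $x\in X$ is $\rho_x[\mu]=\int\prod_iz_i^{x_i}\,d\mu(z)$.

For $\ell(x)=b+w^\top x$, let $\nu_\ell$ be the atom of mass $e^b$ at $(e^{w_1},\dots,e^{w_n})$.

**Proposition 2.2.** *Each $\rho_x$ preserves sums and products. For $F=\ell_0+\sum_j\mathrm{sp}(\ell_j)$,*
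$$e^{F(x)}=\rho_x\big[\nu_{\ell_0}*(\mathbf 1+\nu_{\ell_1})*\cdots*(\mathbf 1+\nu_{\ell_m})\big]. \tag{2}$$

All proofs are given in Appendix A.

The first assertion is the homomorphism property of Wang and Wang, and Eq. 2 is the familiar product-of-mixtures form of an RBM [Cueto et al., 2010]. A two-atom measure has no inverse in the semi-ring, since each of its nonzero multiples has at least two atoms. However, an RBM is observed only through its MPs. It therefore suffices to find a product that contains the given factor and has all MPs close to one. The remaining factors then act as its inverse.

## 3 Algebraic Structure of Neutral Products

In this section, we construct neutral products for saturated units and then use them to invert arbitrary units.

### 3.1 Balanced Families of Cuts

A *cut* is a set $A=\{x\in X:\lambda(x)>0\}$, where $\lambda$ is affine and has no zero on $X$. We say that $\lambda$ *represents* $A$. Indicators of cuts are exactly the threshold gates. A *section* is the zero set in $X$ of an affine function. For a family $\mathcal F$ of cuts, define the linear space
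$$V(\mathcal F)=\Big\{g_0+\sum_{A\in\mathcal F}1_A\,g_A:\ g_0,g_A\text{ affine}\Big\}.$$
Cueto et al. [2010] used these spaces to study the dimension of the RBM. Units with prescribed cuts ordinarily reach only a cone inside $V(\mathcal F)$.

**Definition 3.1** (Balanced family). A family $\mathcal F$ is *balanced* if its cuts have representatives $\lambda_A$ such that $\sum_{A\in\mathcal F}[\lambda_A]_+$ equals an affine function $\lambda_0$ on $X$.

In that case, the product of $\nu_{-K\lambda_0}$ and the factors $\mathbf 1+\nu_{K\lambda_A}$ has every MP tending to one as $K\to\infty$. Perturbing this neutral product gives the whole linear space.

**Proposition 3.2.** *Let $\mathcal F$ be balanced.*

1. *Every $f\in V(\mathcal F)$ can be written as $\ell_0+\sum_{A\in\mathcal F}[\ell_A]_+$, with $\ell_0$ affine and $\ell_A$ representing $A$. Moreover, $f\in\overline{\mathcal R}_{|\mathcal F|}$.*
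2. *If $\mathcal G$ is balanced, then so is $\mathcal F\cup\mathcal G$.*
3. *If $\lambda$ represents $B$ and $[\lambda]_+\in V(\mathcal F)$, then $\mathcal F\cup\{B\}$ is balanced.*

Part 3 allows an induction. To admit a cut $B$, we need to cancel only *one* function with that cut. At the price of one unit, we then obtain *all* functions $1_Bg$ with $g$ affine, and these can cancel the next cut.

### 3.2 Completing a Cut to a Balanced Family

We fix the following quantities for the rest of the paper:
$$L=\lfloor\log_2 (n+1)!\rfloor+1,\qquad N=nL=O(n^2\log n),\qquad D=2n^2L=O(n^3\log n).$$

**Theorem 3.3** (Neutral Completion). *Every cut belongs to a balanced family of at most $D$ cuts. Every cut is also a disjoint union of at most $N$ sections.*

The proof builds the weights one binary digit at a time and tracks at most $2n$ thresholds at each step. Polynomial decompositions into sections are due to Hansen and Podolskii [2010], and we borrow their use of binary truncation. The balanced family is the new assertion. It yields our first main result.

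**Theorem 3.4** (Subtraction). *Let $f=g_0+\sum_{j=1}^s1_{A_j}g_j$, with arbitrary cuts $A_j$ and affine functions $g_j$. Then there are affine functions $\ell_j$ such that*
$$f=\ell_0+\sum_{j=1}^{sD}[\ell_j]_+\quad\text{on }X,$$
*and $f\in\overline{\mathcal R}_{sD}$.*

Theorem 3.4 covers every real linear combination of $s$ ReLUs or threshold gates. The identity is exact, and the size of the RBM does not depend on the accuracy.

### 3.3 Division of Restricted Boltzmann Machines

An unsaturated unit has a curved region that Theorem 3.4 does not treat. We handle it with a smooth version of Eq. 1: equally spaced translates of $\mathrm{sp}$ sum to a quadratic, up to an exponentially small error. We activate these translates only on the curved region, and Theorem 3.4 removes their effect elsewhere.

**Theorem 3.5** (Division). *There is an absolute constant $C$ with the following property. For $m\ge1$, $F\in\mathcal R_m$ and $0<\epsilon\le1/2$, there is $G\in\mathcal R_{m'}$ with*
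$$\|F+G\|\le\epsilon,\qquad m'\le C\,n^8\,m\log^2(m/\epsilon).$$

Thus the normalized quotient of two polynomial-size RBM distributions has a polynomial-size RBM, even at exponentially small relative error. We have not optimized the exponent of $n$.

## 4 Efficient Representability from Threshold Sums

We now turn to the question of Martens et al. Define the *threshold sums* of length $s$ by
$$\mathcal T_s=\Big\{a_0+\sum_{j=1}^sa_j1_{A_j}:\ a_j\in\mathbb R,\ A_j\text{ cuts}\Big\}.$$

### 4.1 Characterization of Efficient Machines

**Theorem 4.1** (Efficient Representability). *For all $m,s\ge1$ and $0<\epsilon\le1$:*

1. *$\mathcal T_s\subset\overline{\mathcal R}_{sD}$.*
2. *Every $F\in\mathcal R_m$ is within $\epsilon$ of a threshold sum of length $(m+1)(n+1)+2m\lceil m/\epsilon\rceil$.*

*Consequently, a sequence of distributions $p_n$ on $\{0,1\}^n$ is approximable to every error $\epsilon$ by RBMs of size $\mathrm{poly}(n,1/\epsilon)$ if and only if it is so approximable by Gibbs distributions of threshold sums of length $\mathrm{poly}(n,1/\epsilon)$. The error of $q$ may be measured by total variation, by $\mathrm{KL}(p_n\|q)$, or, for positive $p_n$, by $\|\log(p_n/q)\|$.*

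Part 2 is essentially the simulation of Martens et al. [2013], and part 1 is the missing converse. The correspondence extends to three other notions of representation. We say that $F$ *separates $S\subset X$ with margin $\delta>0$* if $F\ge\delta$ on $S$ and $F\le-\delta$ elsewhere.

**Theorem 4.2** (Energies, Supports and Margins). *Let $d=(m+1)(n+1)$.*

1. *If $p_{\beta f}\in\overline{\mathrm{RBM}}_{n,m}$ for arbitrarily large $\beta$, then $f\in\mathcal T_d$. Conversely, if $f\in\mathcal T_s$, then $p_{\beta f}\in\overline{\mathrm{RBM}}_{n,sD}$ for all real $\beta$.*
2. *The support of any distribution in $\overline{\mathrm{RBM}}_{n,m}$ equals $\{T=0\}$ for some $T\in\mathcal T_d$. Conversely, if $T\in\mathcal T_s$ has a zero, then the uniform distribution on $\{T=0\}$ lies in $\overline{\mathrm{RBM}}_{n,m'}$ with $m'=2(s+1)^2N^2D$.*
3. *If some $F\in\mathcal R_m$ separates $S$ with margin $\delta$, then $S=\{T>0\}$ for a threshold sum of length $d+2m\lceil2m/\delta\rceil$. Conversely, if $T\in\mathcal T_s$, then elements of $\mathcal R_{sD}$ separate $\{T>0\}$ with any prescribed margin.*

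The three parts match depth-two circuits with threshold gates at the bottom and, respectively, a linear gate, an exact threshold gate, or a threshold gate at the top. No weight restriction appears on either side.

### 4.2 Lower Bounds without Weight Restrictions

Martens et al. proved that separating the inner product modulo two with a fixed margin requires exponential size or exponential weights. By Theorem 4.2(3), their weight condition can be removed *if and only if* inner product requires depth-two threshold circuits of exponential size.

The same equivalence shows that sign-rank cannot give such a bound. Chattopadhyay and Mande [2018] exhibit a function with linear-size depth-two threshold circuits and sign-rank $2^{\Omega(n^{1/4})}$, and we now see that polynomial-size RBMs separate it. For recent work on inner product and threshold gates, see Tomar [2026]; we use no result from that paper.

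For arbitrarily accurate approximation, an unconditional bound is available. Let $r(x)=1+\sum_i2^{i-1}x_i$, and let $\zeta_n(x)\propto r(x)^{-1/2}$ be the Zipf law with exponent $1/2$.

**Theorem 4.3** (A Weight-Free Lower Bound). *If $\zeta_n\in\overline{\mathrm{RBM}}_{n,m}$, then $m=\Omega(2^n/n^3)$. On the other hand, for $0<\epsilon\le1$, some RBM distribution $q$ with $\lceil n/\epsilon\rceil D$ hidden units satisfies $\|\log(\zeta_n/q)\|\le\epsilon$.*

The lower bound adapts a dimension count from algebraic complexity [Shoup and Smolensky, 1997; Baur and Halupczok, 1999]. It uses only the polynomial form of Eq. 2, so it does not separate RBMs from deeper machines. It does show that polynomial size at every fixed accuracy can coexist with exponential size in the limit.

## 5 Embedding Other Architectures into Positive Networks

**Directed Models.** A fully visible sigmoid belief network [Neal, 1992] draws each $x_i$ with log-odds that are affine in $x_1,\dots,x_{i-1}$. Its local normalizing constants divide the density, so Theorem 3.5 applies.

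**Corollary 5.1.** *For every such distribution $p$ and $0<\epsilon\le1/2$, some RBM distribution $q$ with $O(n^9\log^2(n/\epsilon))$ hidden units satisfies $\|\log(p/q)\|\le\epsilon$.*

**Mixture Models.** Mixtures of product distributions correspond to sums in the semi-ring. Montúfar and Morton [2015] showed that they need exponentially many components to contain an RBM. In the other direction, Montúfar et al. [2011] embedded mixtures whose components have disjoint supports. We can treat any fixed number of overlapping components.

**Corollary 5.2.** *For every mixture $p$ of $k$ strictly positive product distributions and $0<\epsilon\le1/2$, some RBM distribution $q$ with $(nk/\epsilon)^{O(k)}$ hidden units satisfies $\|\log(p/q)\|\le\epsilon$.*

**Input Convex Networks.** In an input convex ReLU network [Amos et al., 2017], the output and every pre-activation is an affine function of the input plus a *non-negative* combination of neurons from earlier layers. On binary inputs, this constraint costs no depth.

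**Corollary 5.3.** *Every ReLU network with $H$ hidden layers, $s$ neurons and a linear output agrees on $X$ with an input convex ReLU network that has $H$ hidden layers and $(ns)^{O(H)}$ neurons.*

## 6 Conclusion and Further Discussion

We have shown that the positive output weights of an RBM cost only a polynomial factor, however large its other weights are. Every hidden unit is a factor of a short product of measures that the monomial potentials can hardly distinguish from the identity. Deleting that factor gives division, and perturbing saturated factors gives arbitrary threshold sums. Questions about the efficiency of RBMs thereby translate, in both directions, into questions about depth-two circuits. Remaining problems are listed in Appendix B.

## References

- B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. *ICML*, 2017.
- W. Baur, K. Halupczok. On lower bounds for the complexity of polynomials and their multiples. *Comput. Complexity*, 1999.
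- A. S. Besicovitch. On the linear independence of fractional powers of integers. *J. London Math. Soc.*, 1940.
- A. Chattopadhyay, N. Mande. A short list of equalities induces large sign rank. *FOCS*, 2018.
- M. A. Cueto, J. Morton, B. Sturmfels. Geometry of the restricted Boltzmann machine. *Contemp. Math.* 516, 2010.
- M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates. *Comput. Complexity*, 1992.
- L. Gu, J. Huang, L. Yang. On the representational power of restricted Boltzmann machines for symmetric functions and Boolean functions. *IEEE TNNLS*, 2019.
- K. A. Hansen, V. Podolskii. Exact threshold circuits. *CCC*, 2010.
- J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.
- N. Le Roux, Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Comput.*, 2008.
- J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NeurIPS*, 2013.
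- G. Montúfar. Restricted Boltzmann machines: introduction and review. arXiv:1806.07066, 2018.
- G. Montúfar, J. Morton. When does a mixture of products contain a product of mixtures? *SIAM J. Discrete Math.*, 2015.
- G. Montúfar, J. Rauh. Hierarchical models as marginals of hierarchical models. *Int. J. Approx. Reason.*, 2017.
- G. Montúfar, J. Rauh, N. Ay. Expressive power and approximation errors of restricted Boltzmann machines. *NeurIPS*, 2011.
- S. Muroga, I. Toda, S. Takasu. Theory of majority decision elements. *J. Franklin Inst.*, 1961.
- R. Neal. Connectionist learning of belief networks. *Artif. Intell.*, 1992.
- T. Reinhart, G. De les Coves. Going deep, reaching further: what can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.
- V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity*, 1997.
- Y. Tian. Composing global optimizers to reasoning tasks via algebraic objects in neural nets. arXiv, 2024.
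- T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.
- P. Wang, Z. Wang. Why neural network can discover symbolic structures with gradient-based training: an algebraic and geometric foundation for neurosymbolic reasoning. arXiv, 2025.
- L. Younes. Synchronous Boltzmann machines can be universal approximators. *Appl. Math. Lett.*, 1996.

## A Proofs

### A.1 Remarks on Conventions

We use the following elementary facts throughout.

- **(F1)** Since $X$ is finite, $\{\ell>0\}$ and $\{\ell\ge0\}$ are cuts for every affine $\ell$. Hence $\emptyset$, $X$ and complements of cuts are cuts. The indicator of a section is a difference of two cut indicators.
- **(F2)** If $\lambda$ represents $A$, then $\lambda-M(1-x_i)$ represents $A\cap\{x_i=1\}$ for large $M$. Hence $V(\mathcal F)\subset\mathcal T_{(|\mathcal F|+1)(n+1)}$.
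- **(F3)** An intersection of sections is a section, because $\{g=0\}\cap\{g'=0\}=\{g+\theta g'=0\}$ on $X$ for all but finitely many $\theta$.
- **(F4)** The function $\varphi(z)=\mathrm{sp}(z)-[z]_+=\log(1+e^{-|z|})$ satisfies $0<\varphi(z)\le e^{-|z|}\le1$.
- **(F5)** If $\|f-g\|\le\eta$, then $\|\log(p_f/p_g)\|\le2\eta$.

Also $\mathcal R_m\subset\mathcal R_{m+1}$, since a constant unit can be compensated in $\ell_0$.

### A.2 Proofs for Neutral Products

**Proof of Proposition 2.2.** Additivity is linearity of the integral. Multiplicativity follows from $\prod_i(z_iz_i')^{x_i}=\prod_iz_i^{x_i}\prod_i(z_i')^{x_i}$ and Fubini's theorem. Since $\rho_x[\nu_\ell]=e^{\ell(x)}$ and $\rho_x[\mathbf 1]=1$, Eq. 2 follows. ∎

**Proof of Proposition 3.2.** Fix representatives with $\sum_A[\lambda_A]_+=\lambda_0$.

(1) Write $f=g_0+\sum_A1_Ag_A$, and set
$$\ell_A=K\lambda_A+g_A,\qquad \ell_0=g_0-K\lambda_0.$$
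Since $\lambda_A$ has no zero on $X$, the function $\ell_A$ represents $A$ for all large $K$. Then $[\ell_A]_+=K[\lambda_A]_++1_Ag_A$, and summing gives $f=\ell_0+\sum_A[\ell_A]_+$. As $K\to\infty$, we have $\min_X|\ell_A|\to\infty$. By (F4), $\ell_0+\sum_A\mathrm{sp}(\ell_A)\to f$.

(2) Add the two identities. If a cut occurs in both families, with representatives $\lambda$ and $\lambda'$, then $\lambda+\lambda'$ represents it and $[\lambda]_++[\lambda']_+=[\lambda+\lambda']_+$.

(3) We may assume $B\notin\mathcal F$. Applying (1) to $-[\lambda]_+$ gives $[\lambda]_++\sum_A[\ell_A]_+=-\ell_0$, as required. ∎

**Proof of Theorem 3.3.** Call $\emptyset$ and $X$ *trivial*. A trivial cut has a constant representative, so it forms a balanced family by itself, and it is a section. For a trivial cut $B$ and affine $g$, the function $1_Bg$ lies in every $V(\mathcal F)$.

Let $A$ be nontrivial. By Lemma A.1 below, $A=\{\sum_iw_iy_i\ge t\}$, with $y_i\in\{x_i,1-x_i\}$ and integers $0\le w_i<2^L$ and $t\ge1$. For $0\le k\le L$, put
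$$h_k=\sum_i\lfloor w_i/2^k\rfloor\,y_i,\qquad t_k=\lceil t/2^k\rceil .$$
Thus $h_L=0$, $t_k\ge1$ and $t_{k+1}=\lceil t_k/2\rceil$. Let $b_{k,i}\in\{0,1\}$ be the coefficient of $2^k$ in the binary expansion of $w_i$. For $0\le k<L$ and $0\le i\le n$, define
$$g_{k,i}=2h_{k+1}+\sum_{j\le i}b_{k,j}y_j,\qquad A(k,i,\tau)=\{g_{k,i}\ge\tau\},\qquad I_{k,i}=[t_k-2n+i,\ t_k]\cap\mathbb Z .$$
Note that $g_{k,n}=h_k$ and $A=A(0,n,t)$. Moreover,
$$A(k,0,\tau)=\{h_{k+1}\ge\lceil\tau/2\rceil\},\qquad t_{k+1}-n\le\lceil\tau/2\rceil\le t_{k+1}\quad\text{for }\tau\in I_{k,0}. \tag{3}$$

*The balanced family.* Start with $\mathcal F=\emptyset$, which is balanced. Run through $k=L-1,\dots,0$, and for each $k$ through $i=1,\dots,n$. We enlarge $\mathcal F$ so that after stage $(k,i)$ it is balanced, and every $A(k,i,\tau)$ with $\tau\in I_{k,i}$ is trivial or belongs to $\mathcal F$.

At the start of stage $(k,i)$, this property holds for the index $(k,i-1)$:

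- For $i\ge2$, it is the outcome of the previous stage.
- For $i=1$ and $k=L-1$, all these cuts are trivial, because $h_L=0$.
- For $i=1$ and $k<L-1$, Eq. 3 identifies these cuts with cuts $A(k+1,n,\tau')$, where $\tau'\in I_{k+1,n}$.

Now let $\tau\in I_{k,i}$, so that $\tau$ and $\tau-1$ both lie in $I_{k,i-1}$. If $b_{k,i}=0$, then $A(k,i,\tau)=A(k,i-1,\tau)$ and nothing needs to be added. If $b_{k,i}=1$, apply Lemma A.2 with $g=g_{k,i-1}$ and $y=y_i$. It gives a representative $\lambda$ of $A(k,i,\tau)$ with $[\lambda]_+\in V(\mathcal F)$. By Proposition 3.2(3), adding this cut keeps $\mathcal F$ balanced.

There are $nL$ stages, and each adds at most $|I_{k,i}|=2n-i+1\le2n$ cuts. The final family has at most $D$ members and contains the nontrivial cut $A$.

*The sections.* Follow the cuts $A(k,i,t_k)$ in the same order. They begin with $A(L-1,0,t_{L-1})=\emptyset$ and end with $A$. By Eq. 3, $A(k,0,t_k)=A(k+1,n,t_{k+1})$ for $k<L-1$. Passing from $i-1$ to $i$ either changes nothing or adds the disjoint set
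$$\{g_{k,i-1}=t_k-1\}\cap\{y_i=1\},$$
which is a section by (F3). There are $nL=N$ such steps. ∎

**Lemma A.1** (after Muroga et al. [1961]). *Every nontrivial cut equals $\{\sum_iw_iy_i\ge t\}$ for some $y_i\in\{x_i,1-x_i\}$ and integers $0\le w_i<2^L$, $t\ge1$.*

*Proof.* Let $\sigma_x=1$ on the cut and $\sigma_x=-1$ elsewhere. The polyhedron
$$\{(b,w):\sigma_x(b+w^\top x)\ge1\text{ for all }x\in X\}$$
is nonempty. It contains no line, because the vectors $(1,x)$ span $\mathbb R^{n+1}$, so it has a vertex. By Cramer's rule, a positive multiple of this vertex has coordinates that are, up to sign, determinants of order $n+1$ with entries in $\{0,\pm1\}$. These are integers of absolute value at most $(n+1)!<2^L$.

Substitute $x_i=1-y_i$ wherever the weight is negative, and $x_i=y_i$ elsewhere. This gives the stated form with an integer $t$. We have $t\ge1$, since otherwise the cut would be $X$. ∎

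**Lemma A.2.** *Let $g$ be affine and integer-valued on $X$, let $\tau\in\mathbb Z$, and let $y\in\{x_i,1-x_i\}$. Then $\lambda=2(g+y-\tau)+1$ represents $\{g+y\ge\tau\}$, and*
$$[\lambda]_+=(\lambda-y)\,1_{\{g\ge\tau\}}+y\,1_{\{g\ge\tau-1\}}.$$

*Proof.* The values of $\lambda$ are odd integers, and they are positive exactly when $g+y\ge\tau$. If $g\ge\tau$, both sides equal $\lambda$. If $g=\tau-1$, then $\lambda=2y-1$ and both sides equal $y$. If $g\le\tau-2$, both sides vanish. ∎

**Proof of Theorem 3.4.** Complete each $A_j$ by Theorem 3.3, and let $\mathcal F$ be the union of the resulting families. It is balanced by Proposition 3.2(2). We have $|\mathcal F|\le sD$ and $f\in V(\mathcal F)$. Apply Proposition 3.2(1), padding with constant units if necessary. ∎

We record one more consequence of Theorem 3.3.

**Lemma A.3.** *An intersection of $k$ cuts is a disjoint union of at most $N^k$ sections.*

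*Proof.* Decompose each cut by Theorem 3.3, distribute the intersection over the unions, and apply (F3). ∎

### A.3 Proofs for Division

**Proof of Theorem 3.5.** Put $R=\lceil\log(7m/\epsilon)\rceil$. We first invert one unit $\mathrm{sp}(\ell)$ with error at most $7e^{-R}\le\epsilon/m$. Let $\Psi$ and $Q$ be as in Lemma A.4 below, and define
$$A^-=\{\ell\ge-R\},\qquad A^+=\{\ell>R\},\qquad S=A^-\setminus A^+.$$
By (F1) and Lemma A.3, $S$ is a disjoint union of sections $\{g_a=0\}$, $a=1,\dots,P$, with $P\le N^2$. Consider
$$U=\sum_{a=1}^P\ \sum_{0<|j|\le3R^2}\mathrm{sp}\Big(Kg_a+\ell-\frac jR\Big),\qquad
W=\sum_{a=1}^P1_{\{g_a>0\}}\sum_{0<|j|\le3R^2}\Big(Kg_a+\ell-\frac jR\Big).$$
As $K\to\infty$, the $(a,j)$ term of $U-W$ tends to zero wherever $g_a\neq0$, by (F4). Wherever $g_a=0$, it equals $\mathrm{sp}(\ell-j/R)$. We can therefore fix $K$ such that
$$\big\|U-W-1_S\big(\Psi(\ell)-\mathrm{sp}(\ell)\big)\big\|\le e^{-R}. \tag{4}$$

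Now set $f=-W-1_SQ(\ell)-1_{A^+}\ell$. By Eq. 4, the function $\mathrm{sp}(\ell)+U+f$ is within $e^{-R}$ of $\Psi(\ell)-Q(\ell)$ on $S$. Outside $S$, it is within $e^{-R}$ of $\mathrm{sp}(\ell)-[\ell]_+$. Lemma A.4 and (F4) give
$$\|\mathrm{sp}(\ell)+U+f\|\le6e^{-R}.$$

It remains to represent $f$. The quadratic polynomial $Q(\ell)$ has the form $q_0+\sum_ix_iq_i$ with affine $q_i$, and $1_S=1_{A^-}-1_{A^+}$. So $f$ satisfies the hypothesis of Theorem 3.4 with the cuts
$$\{g_a>0\},\qquad A^\pm,\qquad A^\pm\cap\{x_i=1\}.$$
There are at most $P+2n+2$ of them, whatever the value of $K$. Choose $\tilde f\in\mathcal R_{(P+2n+2)D}$ within $e^{-R}$ of $f$. Then $U+\tilde f$ is within $7e^{-R}$ of $-\mathrm{sp}(\ell)$. Its number of hidden units is at most
$$6R^2N^2+(N^2+2n+2)D=O\big(R^2n^4\log^2n+n^7\log^3n\big)=O(n^8R^2).$$

Finally, let $G$ be the sum of these functions over the $m$ units of $F$, minus the affine part of $F$. Since $R=O(\log(m/\epsilon))$, the theorem follows. ∎

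**Lemma A.4.** *For an integer $R\ge1$, let $\Psi(z)=\sum_{|j|\le3R^2}\mathrm{sp}(z-j/R)$. There is a quadratic polynomial $Q$ with $|\Psi-Q|\le5e^{-R}$ on $[-R,R]$.*

*Proof.* The function $\kappa=\mathrm{sp}''$ is the logistic density. It is a Schwartz function with $0<\kappa(z)\le e^{-|z|}$, and its Fourier transform is $\hat\kappa(\xi)=\pi\xi/\sinh(\pi\xi)$. Poisson summation gives
$$\sum_{j\in\mathbb Z}\kappa(z-j/R)=R\sum_{k\in\mathbb Z}\hat\kappa(2\pi kR)\,e^{2\pi\mathrm ikRz}.$$
The term $k=0$ equals $R$. Since $u/\sinh u\le e^{-u/2}$ for $u\ge2\pi^2$, the other terms have total modulus at most $2R\sum_{k\ge1}e^{-9kR}\le4Re^{-9R}$.

For $|z|\le R$, the terms on the left with $|j|>3R^2$ sum to at most
$$2e^R\int_{3R^2}^\infty e^{-u/R}\,du=2Re^{-2R}.$$
Hence $|\Psi''-R|\le6Re^{-2R}$ on $[-R,R]$. Take $Q(z)=\Psi(0)+\Psi'(0)z+Rz^2/2$. Taylor's theorem bounds the error by $3R^3e^{-2R}$. This is at most $5e^{-R}$, because $R^3e^{-R}\le27e^{-3}$. ∎

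### A.4 Proofs for Efficient Representability

For $F=\ell_0+\sum_{j\le m}\mathrm{sp}(\ell_j)$, write $F^\circ=\ell_0+\sum_j[\ell_j]_+$, and let $\mathcal F_F$ be the family of cuts $\{\ell_j>0\}$, $1\le j\le m$. With $d=(m+1)(n+1)$, facts (F2) and (F4) give
$$F^\circ\in V(\mathcal F_F)\subset\mathcal T_d,\qquad\|F-F^\circ\|\le m. \tag{5}$$
For fixed $n$, only finitely many families $\mathcal F_F$ can occur.

**Proof of Theorem 4.1.** Part 1 is Theorem 3.4 with constant $g_j$.

For part 2, let $M=\lceil m/\epsilon\rceil$. The function $\varphi$ of (F4) is within $1/M$ of $M^{-1}\sum_{k=1}^M1_{\{\varphi\ge k/M\}}$. Each set $\{\varphi\ge k/M\}\subset\mathbb R$ is a closed interval or is empty. So $\varphi(\ell_j)$ is within $1/M$ of $\mathcal T_{2M}$. Since $F=F^\circ+\sum_j\varphi(\ell_j)$, Eq. 5 gives the claim. This argument is valid for every $\epsilon>0$.

By (F5), changing $f$ by at most $\eta$ changes each of the three errors of $p_f$ by at most $2\eta$. The stated equivalence now follows from parts 1 and 2. ∎

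**Proof of Theorem 4.2.** (1) Let $\beta_k\to\infty$ with $p_{\beta_kf}\in\overline{\mathrm{RBM}}_{n,m}$. These distributions are strictly positive, so there are $F_k\in\mathcal R_m$ with $\|F_k-\beta_kf\|\le1$. Pass to a subsequence on which $\mathcal F_{F_k}$ is a fixed family $\mathcal F$. By Eq. 5, the distance from $f$ to the linear space $V(\mathcal F)$ is at most $(m+1)/\beta_k\to0$. Hence $f\in V(\mathcal F)\subset\mathcal T_d$. The converse is Theorem 4.1(1) applied to $\beta f$.

(2) Let $q_k\in\mathrm{RBM}_{n,m}$ converge to a distribution with support $S$, and put $F_k=\log q_k\in\mathcal R_m$. Along a subsequence, all $F_k^\circ$ lie in one space $V=V(\mathcal F)\subset\mathcal T_d$. By Eq. 5, they are bounded on $S$ and tend to $-\infty$ outside $S$.

Let $E$ be a linear right inverse of the restriction map $V\to V|_S$. The functions $E(F_k^\circ|_S)$ are bounded on $X$ uniformly in $k$. For large $k$, the function
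$$T=F_k^\circ-E(F_k^\circ|_S)\in V$$
therefore vanishes on $S$ and is negative elsewhere.

Conversely, let $T\in\mathcal T_s$. Counting $X$ as a cut, $T^2$ is a linear combination of $(s+1)^2$ indicators of intersections of two cuts. By Lemma A.3 and (F1), $T^2\in\mathcal T_{2(s+1)^2N^2}$. By part 1, $p_{-\beta T^2}\in\overline{\mathrm{RBM}}_{n,m'}$ for all $\beta$. As $\beta\to\infty$, these distributions converge to the uniform distribution on $\{T=0\}$.

(3) For the first claim, approximate $F$ within $\delta/2$ as in the proof of Theorem 4.1(2). For the converse, choose $\theta>0$ smaller than every positive value of $T$. For large $M$, the function $M(T-\theta)\in\mathcal T_s$ separates $\{T>0\}$ with margin $\delta+1$. Approximate it within $1$ by Theorem 4.1(1). ∎

**Proof of Theorem 4.3.** Treat the exponentials of the $d=(m+1)(n+1)$ coefficients of $\ell_0,\dots,\ell_m$ as variables. By Eq. 2, the unnormalized probability of the string with $r(x)=r$ is an integer polynomial $P_r$ of degree at most one in each variable.

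Let $\Pi$ be the set of primes up to $2^n$, and let $t=|\Pi|$. The $2^t$ polynomials
$$P_1^{\,t-|I|}\prod_{r\in I}P_r,\qquad I\subset\Pi,$$
have degree at most $t$ in each variable. They lie in a rational vector space of dimension $(t+1)^d$.

Suppose $2^t>(t+1)^d$. Then these polynomials satisfy a nontrivial linear relation with rational coefficients $c_I$. The relation is homogeneous of degree $t$ in the $P_r$. It therefore holds for the normalized probabilities, and by continuity on all of $\overline{\mathrm{RBM}}_{n,m}$. Evaluating it at $\zeta_n$ gives
$$\sum_{I\subset\Pi}c_I\prod_{r\in I}r^{-1/2}=0.$$
This is impossible, because square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [Besicovitch, 1940]. Hence $d\ge t/\log_2(t+1)\ge t/n$. Chebyshev's estimate $t=\Omega(2^n/n)$ gives $m=\Omega(2^n/n^3)$.

For the upper bound, $\frac12\log r(x)$ is an increasing function of an affine function, with values in $[0,0.35n]$. Round it down to a multiple of $0.35\epsilon$. The result is a threshold sum of length at most $\lceil n/\epsilon\rceil$. By Theorem 4.1(1), its negative is within $0.15\epsilon$ of $\mathcal R_{\lceil n/\epsilon\rceil D}$. Now apply (F5). ∎

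### A.5 Proofs for Other Architectures

**Proof of Corollary 5.1.** If $\ell_i$ is the log-odds of $x_i$, then
$$\log p=\sum_ix_i\ell_i-\sum_i\mathrm{sp}(\ell_i).$$
Approximate the first sum by Theorem 3.4, using the cuts $\{x_i=1\}$. Approximate $-\sum_i\mathrm{sp}(\ell_i)$ by Theorem 3.5 with $m=n$. Allow error $\epsilon/4$ in each, and apply (F5). ∎

**Proof of Corollary 5.2.** Write $p=\sum_{j\le k}e^{\ell_j}$, omitting components of weight zero. On the set where $j$ is the first index maximizing $\ell_j$, we have
$$\log p=\ell_j+\log\Big(1+\sum_{i\ne j}e^{\ell_i-\ell_j}\Big),\qquad e^{\ell_i-\ell_j}\in(0,1].$$
Divide $(0,1]$ into $M=\lceil4k/\epsilon\rceil$ equal intervals. Specifying $j$ and the interval containing each ratio partitions $X$ into at most $kM^{k-1}$ cells. On each cell, $\log p$ is within $\epsilon/4$ of an affine function.

Each cell is an intersection of at most $3k$ cuts. By Lemma A.3 and (F1), the approximating function satisfies the hypothesis of Theorem 3.4 with $s\le2kM^{k-1}N^{3k}$. Apply that theorem with error $\epsilon/4$, and then (F5). ∎

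**Proof of Corollary 5.3.** We construct lists $Y_0\subset\dots\subset Y_H$ of Boolean functions on $X$, together with the layers of an input convex network, so that:

- (a) every original neuron in the first $k$ layers lies in $\mathrm{span}(1,Y_k)$;
- (b) every element of $\mathrm{span}(1,Y_k)$ is an affine function of $x$ plus a non-negative combination of new neurons in the first $k$ layers.

Take $Y_0=(x_1,\dots,x_n)$. Given $Y_k=(y_1,\dots,y_u)$, property (a) shows that each original neuron in layer $k+1$ equals $[\ell(y)]_+$ for some affine $\ell$. Form $Y_{k+1}$ by appending $1_{\{\ell(y)>0\}}$ and all $y_i1_{\{\ell(y)>0\}}$, for each such neuron. This preserves (a).

For each appended function $\phi$, apply Theorem 3.4 on the cube $\{0,1\}^u$ to both $\phi$ and $-\phi$. Each becomes an affine function of $y$ plus a sum of $O(u^3\log u)$ positive parts of affine functions of $y$. By (b), every affine function of $y$ is an admissible pre-activation. We take these positive parts as the new layer $k+1$. Since both signs of every $\phi$ are available, (b) is preserved.

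Finally, $|Y_{k+1}|+1\le(s+1)(|Y_k|+1)$, so the total size is $(ns)^{O(H)}$. The original output lies in $\mathrm{span}(1,Y_H)$, and (b) represents it. ∎

## B Future Directions

### B.1 Beyond Cubic Overhead

Theorem 3.3 completes a cut with $O(n^3\log n)$ others, whereas Eq. 1 negates a unit with weights in $\{0,\pm1\}$ at cost $O(n)$. The optimal worst-case overhead is open.

### B.2 Beyond Approximate Division

The size in Theorem 3.5 grows as $\log^2(1/\epsilon)$. We do not know whether the reciprocal of one unsaturated unit always lies in the closure of a polynomial-size RBM. A negative answer would separate RBMs from sigmoid belief networks at vanishing error, with no assumption on the weights.
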